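# How Much Can Relays Help in a Crowded Cell? Limits of Cooperative Over-the-Air Model Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract**—In over-the-air federated learning, the devices farthest from the access point limit the accuracy of model aggregation, and amplify-and-forward relays have been proposed to assist them. We ask how far an optimal deployment of $N$ relays can reduce the aggregation error when devices fill the cell. We consider a circular cell with path-loss exponent $\alpha>2$ and independent uniform channel phases. For the two-phase scheme of Lin, Liu, and Zhang, we prove that the many-device limit of the optimal error equals that of direct transmission, whatever the number, locations, and power of the relays. The cause is destructive interference between relays. We then let the relays listen for $L$ slots before forwarding, with the device energy unchanged. For $2<\alpha<4$, the best error reduction factor is $\Theta(\min\{N^{\alpha/2-1},L^{2(\alpha-2)/(4-\alpha)}\})$. A fixed number of slots can give an unbounded reduction if and only if $\alpha>4$. Two slots never suffice, for a topological reason, while three attain the optimal order when $\alpha\ge6$.

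## I. Introduction

Federated learning (FL) trains a model by repeatedly averaging updates computed on mobile devices. Over-the-air computation forms this average in the multiple-access channel itself, so that all devices share one transmission [1], [2]. The signals must then reach the access point (AP) with nearly equal amplitudes. Devices with weak channels, known as stragglers, force this common amplitude down and raise the mean-square error (MSE).

Lin, Liu, and Zhang [3] address stragglers with half-duplex amplify-and-forward (AF) relays. In their scheme, the relays and the AP listen in one slot. In a second slot, the relays forward while the devices transmit again. They give an alternating minimization algorithm and, for a single relay, a sufficient condition for beating direct channel inversion. Related AF designs appear in [4], [5], and the outage diversity of relay selection is studied in [6]. Without relays, the optimal policy is known [7], [8], and its scaling in Rayleigh fading is studied in [7]. These works do not bound what the best deployment of many relays can achieve, and we know of no earlier bound of this kind.

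A link budget suggests a large gain. With $N$ evenly spread relays, each device is within distance about $N^{-1/2}$ of a relay. Its channel power improves by $N^{\alpha/2}$, while the relays forward $N$ noise terms, for a net gain of $N^{\alpha/2-1}$. However, every relay hears every device, and one set of relay coefficients must serve them all. Where two relays contribute equal amplitudes, their contributions can cancel and create new stragglers.

In this paper, we determine how much of the link-budget gain survives. We use the circular cell of [3, Sec. V-C] with the path-loss and random-phase channel model of [9]. Our contributions are as follows.

- We prove that the optimal MSE of the scheme in [3] has the same many-device limit as the MSE without relays. The conclusion also holds when $N$ grows as a small power of the number of devices.
- We extend the scheme to $L$ listening slots at the same device energy. For $2<\alpha<4$, we find the optimal gain to within a constant factor for all $N$ and $L$. At $\alpha=3$, the value used in [3], it is $\Theta(\min\{\sqrt N,L^2\})$.
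- We show that a fixed $L$ can give unbounded gain if and only if $\alpha>4$. The smallest such $L$ is at least three, and it equals three for $\alpha\ge6$.

Several ingredients come from elsewhere. Giving each relay a vector of coefficients resembles distributed space-time coding [10], and our constructions use cellular reuse patterns [11]. Non-cancellation for all phases is the subject of the theory of amoebas [12]. The lifting of a triangle to a sphere in Appendix C follows Karasev's proofs of covering theorems [13]. Appendix D uses second-order conditions familiar from phase synchronization [14] and well-conditioned $\ell_1$ bases as in [15].

Section II formulates the problem. Section III presents the deployments, and Section IV states the converse results. Section V concludes the paper.

*Notations*: $\mathbb T$ is the complex unit circle, $\|\cdot\|$ is the Euclidean norm, and $(t)_+=\max\{t,0\}$. The letter $C$ denotes positive constants that depend only on $\alpha$. We write $A\lesssim B$ for $A\le CB$, and $A\asymp B$ if also $B\lesssim A$.

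## II. System Model and Problem Formulation

### A. System Model

The cell $\Omega$ is the closed unit disc, with the AP at $p_0=0$. The relays occupy distinct points $p_1,\dots,p_N\in\mathbb R^2\setminus\{0\}$. We call the AP and the relays *nodes*. The $K$ devices have independent uniform locations $X_k\in\Omega$. All terminals have one antenna.

Let $\alpha>2$, $\beta=\alpha/2$, and $\ell_n(x)=\|x-p_n\|^{-\beta}$. The channel from device $k$ to node $n$ is

$$g_{k,n}=\ell_n(X_k)\,z_{k,n},\qquad 0\le n\le N,\tag{1}$$

where the $z_{k,n}$ are uniform on $\mathbb T$ and independent of each other and of the locations. We write $h_k=g_{k,0}$ and $\mathbf z_k=(z_{k,0},\dots,z_{k,N})$. The relay-AP channels $f_n\ne0$ are arbitrary. All channels are known and stay constant during a round. The noise samples are independent $\mathcal{CN}(0,\sigma^2)$ variables.

As in [3], the devices hold uncorrelated symbols $s_k$ with zero mean and unit variance, and each has energy $2P_0$ per symbol. The AP estimates $K^{-1}\sum_ks_k$. The cell-edge signal-to-noise ratio is $\gamma=2P_0/\sigma^2$.

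### B. Relay-Assisted Aggregation With $L$ Listening Slots

In the first phase, device $k$ sends $\mathbf a_{k,1}s_k\in\mathbb C^L$ over $L$ slots. Node $n$ receives

$$\mathbf r_n=\sum_kg_{k,n}\mathbf a_{k,1}s_k+\mathbf w_n,$$

where $\mathbf w_n$ is noise. The second phase takes one slot. Relay $n$ sends $\mathbf b_n^T\mathbf r_n$ and device $k$ sends $a_{k,2}s_k$, so the AP receives

$$y=\sum_{n\ge1}f_n\mathbf b_n^T\mathbf r_n+\sum_kh_ka_{k,2}s_k+w.$$

Its estimate is $\mathbf c_1^T\mathbf r_0+c_2y$. We require $\|\mathbf a_{k,1}\|^2+|a_{k,2}|^2\le2P_0$ and leave the relay power unconstrained.

For $L=1$, this is the scheme of [3] with its power constraints relaxed. Our lower bounds on the MSE therefore apply to the global optimum of [3, Problem (23)] with equal weights, at any relay power.

### C. Problem Formulation

Define the normalized coefficients

$$\mathbf u_0=K\sqrt{2P_0}\,\mathbf c_1,\qquad \mu=K\sqrt{2P_0}\,c_2,\qquad \mathbf u_n=\mu f_n\mathbf b_n\quad(n\ge1).$$

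We call $(\mathbf u_0,\dots,\mathbf u_N,\mu)$ a *design*, and set

$$\nu=|\mu|^2+\sum_{n=0}^N\|\mathbf u_n\|^2,\qquad \boldsymbol\theta(x,\mathbf z)=\sum_{n=0}^N\ell_n(x)z_n\mathbf u_n,$$

$$\Gamma(x,\mathbf z)=\big(\|\boldsymbol\theta(x,\mathbf z)\|^2+|\mu|^2\ell_0(x)^2\big)^{1/2}.$$

The noise in the estimate has variance $\nu/(\gamma K^2)$. By the Cauchy–Schwarz inequality, the possible coefficients of $s_k$ form the disc of radius $\Gamma(X_k,\mathbf z_k)/K$. Hence the infimum of the MSE is $J_K/(\gamma K^2)$, where

$$J_K=\min_{\text{designs}}\Big\{\nu+\gamma\sum_{k=1}^K\big(1-\Gamma(X_k,\mathbf z_k)\big)_+^2\Big\}.\tag{2}$$

Designs with $\mu=0$ are included as limits. The minimization allows misalignment, and the design may depend on all the channels.

A design is *covering* if $\Gamma(x,\mathbf z)\ge1$ for every $x\in\Omega$ other than a node and every $\mathbf z\in\mathbb T^{N+1}$. Let $\nu^\star$ be the least $\nu$ of a covering design. The choice $\mu=1$, $\mathbf u_n=\mathbf 0$ shows that $J_K\le\nu^\star\le1$.

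**Lemma 2.1.** For fixed relay locations and fixed $L$, $J_K\to\nu^\star$ almost surely as $K\to\infty$.

*Proof:* See Appendix A. ∎

Without relays, $\Gamma^2=\nu\|x\|^{-\alpha}$. Then (2) is the problem solved in [7], [8], and $\nu^\star=1$ for every $L$. Extra slots alone thus give no gain. We define the *deployment gain*

$$G(N,L)=\sup_{p_1,\dots,p_N}\frac1{\nu^\star}\ \ge1.\tag{3}$$

It is the largest factor by which $N$ relays can reduce the MSE in a crowded cell.

**Remark 2.1.** The value $\nu^\star$ also has a meaning for every finite $K$. It is the least normalized MSE when the design must be fixed before the device channels are known and must guarantee exact alignment.

## III. Lattice Deployment With Slot Reuse

We assign one listening slot, called a color, to each relay. Relays of the same color are kept far enough apart that they cannot cancel each other.

### A. A Sufficient Condition

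**Proposition 3.1.** Let $0<d\le1$ and $N\ge25/d^2$. Consider relays in the disc $\|p\|\le2$, at mutual distances at least $d$, with colors in $\{1,\dots,L\}$. Suppose that each $x\in\Omega$ has a nearest relay $n$ within distance $d$, and that

$$\sum_{j\ne n,\ j\text{ has the color of }n}\ell_j(x)\le\kappa d^{-\beta}\tag{4}$$

with $\kappa\le0.97$. Then $G(N,L)\gtrsim d^{2-\alpha}$.

*Proof:* The open discs of radius $d/2$ around the relays are disjoint, so there are at most $25/d^2$ relays. Any further available relays are switched off. Put $\mathbf u_0=\mathbf 0$ and $\mu=0$. For each relay $j$, let $\mathbf u_j$ be $d^\beta/(1-\kappa)$ times the coordinate vector of its color. By (4), the coordinate of $\boldsymbol\theta(x,\mathbf z)$ given by the color of $n$ has modulus at least one. The design is therefore covering, and $\nu\le25d^{\alpha-2}/(1-\kappa)^2$. ∎

### B. Square and Triangular Lattices

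**Proposition 3.2.** For all $N,L\ge1$,

$$G(N,L)\gtrsim\begin{cases}\min\{N^{\alpha/2-1},L^{2(\alpha-2)/(4-\alpha)}\},&2<\alpha<4,\\ \min\{N,e^{L/128}\},&\alpha=4,\\ N^{\alpha/2-1},&\alpha>4,\ L\ge256\frac{\alpha-2}{\alpha-4},\\ N^{\alpha/2-1},&\alpha\ge6,\ L\ge3.\end{cases}$$

*Proof:* We shift each lattice below off the origin and keep its points in the disc of radius two. If the chosen $d$ exceeds one, the claim follows from $G\ge1$.

Take the square lattice with spacing $d$. Color its points by their coordinates modulo $m=\lfloor\sqrt L\rfloor$, noting that $m^2\ge L/4$. Around the relay nearest to $x$, the other relays of its color lie on square shells $j\le4/(md)$. Shell $j$ has at most $8j$ points, each at distance at least $(mj-\frac12)d\ge mjd/2$ from $x$. Thus (4) holds with

$$\kappa=8(2/m)^\beta\sum_{1\le j\le4/(md)}j^{1-\beta}.$$

Each of the following choices gives $\kappa\le1/2$.

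- If $\alpha<4$, then $\kappa\lesssim d^{\beta-2}/L$. Take $d=\max\{5/\sqrt N,\,CL^{-1/(2-\beta)}\}$ with $C$ large.
- If $\alpha=4$, then $\kappa\le128(1+\ln(4/d))/L$. Take $d=\max\{5/\sqrt N,\,4e^{1-L/256}\}$.
- If $\alpha>4$ and $L\ge256\frac{\alpha-2}{\alpha-4}$, then $\kappa\le\frac{128(\alpha-2)}{L(\alpha-4)}$. Take $d=5/\sqrt N$.

For the last claim, let $d=5/\sqrt N$ and take the triangular lattice with spacing $\sqrt3d$. Its covering radius is $d$. In its standard three-coloring, each color class is a triangular lattice with spacing $3d$.

Around the relay nearest to $x$, the first hexagonal shell of its class consists of three antipodal pairs. In each pair, one point is at distance at least $3d$ from $x$, and the other at distance at least $2d$. Shell $j\ge2$ has $6j$ points, at distance at least $(\frac{3\sqrt3}2j-1)d\ge2jd$ from $x$. For $\beta\ge3$, (4) therefore holds with

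$$\kappa=\frac38+\frac3{27}+\frac34\Big(\frac{\pi^2}6-1\Big)<0.97.$$

Proposition 3.1 completes the proof. ∎

### C. Relay Power

These designs need only finite relay power. Replace $\mu=0$ by $|\mu|^2=\sum_n\|\mathbf u_n\|^2$. This doubles $\nu$ and gives $\|\mathbf b_n\|\le1/|f_n|$. Let each device invert its effective channel in the slot of its nearest relay and stay silent otherwise. By (4), it then delivers power at most $2P_0d^{-\alpha}$ to any relay. Hence power $(2P_0Kd^{-\alpha}+\sigma^2)/|f_n|^2$ suffices at relay $n$. This is linear in $K$, like the requirement in [3, Theorem 4.1].

## IV. Performance Analysis

We now bound the gain of all deployments and all designs.

### A. One Listening Slot

**Theorem 4.1.** Let $L=1$ and $N\ge1$.

1. $G(N,1)=1$.
2. There is a constant $C$ with the following property. For any fixed relay locations, any $\varepsilon\in(0,1)$, and $K\ge C(1+1/\gamma)(N/\varepsilon)^{2\alpha+8}$,

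$$\Pr\{1-\varepsilon\le J_K\le1\}\ge1-\exp\big(-K(\varepsilon/N)^{2\alpha+6}/C\big).$$

*Proof:* See Appendix B. ∎

To see the reason, walk around the cell edge and record which node contributes the largest amplitude. If this node never changes, it must reach the far side of the cell, and it is no better placed than the AP. If it changes, two amplitudes are equal somewhere, and some phase pattern cancels the sum there.

By part 2, the ratio of the optimal MSEs with and without relays tends to one in probability whenever $N=o(K^{1/(2\alpha+8)})$.

**Remark 4.1.** We have not optimized this exponent, but a polynomial restriction on $N$ is necessary. Ball's complex plank theorem [18] states that, for complex unit vectors $\mathbf v_k$ and numbers $t_k\ge0$ with $\sum_kt_k^2=1$, some unit vector $\mathbf w$ satisfies $|\mathbf v_k^T\mathbf w|\ge t_k$ for all $k$. Apply it to the directions of $\mathbf g_k=(g_{k,n})_n$, with $t_k$ proportional to $1/\|\mathbf g_k\|$. This gives $J_K\le\sum_k\|\mathbf g_k\|^{-2}$, which is $O(KN^{-\alpha/2})$ for a lattice deployment. So $N\gg K^{2/\alpha}$ relays do help.

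### B. Two Listening Slots

**Theorem 4.2.** For every $N$, $G(N,2)\le8^\alpha$.

*Proof:* See Appendix C. ∎

A map with small regions needs three colors, so one expects two-color reuse to fail. Theorem 4.2 is stronger, because each relay may combine the two slots by its own vector in $\mathbb C^2$. In particular, three neighboring relays may use pairwise independent vectors. The Borsuk–Ulam theorem shows that this freedom cannot make the gain unbounded, however steep the path loss.

### C. Any Number of Listening Slots

**Theorem 4.3.** Let $N,L\ge1$.

1. If $2<\alpha<4$, then
$$G(N,L)\asymp\min\big\{N^{\alpha/2-1},\,L^{2(\alpha-2)/(4-\alpha)}\big\}.$$
2. If $\alpha=4$, then
$$\min\{N,e^{L/128}\}\lesssim G(N,L)\lesssim\min\{N,(2L)^{CL}\}.$$
3. If $\alpha>4$ and $L\ge256\frac{\alpha-2}{\alpha-4}$, or if $\alpha\ge6$ and $L\ge3$, then $G(N,L)\asymp N^{\alpha/2-1}$.

*Proof:* The lower bounds are Proposition 3.2. For the upper bounds, see Appendix D. ∎

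Hence $\sup_NG(N,L)=\infty$ for some $L$ if and only if $\alpha>4$. By Theorems 4.1 and 4.2, the least such $L$ is at least three, and it is exactly three for $\alpha\ge6$.

The threshold is four because distant relays can cancel a nearby one in amplitude. The amplitudes $\|p\|^{-\alpha/2}$ are summable over a planar lattice only when $\alpha>4$.

For $\alpha<4$, the theorem gives a deployment rule. With $L$ listening slots, on the order of $L^{4/(4-\alpha)}$ relays with plain slot reuse are optimal to within a constant factor. Further relays, other locations, and general combining vectors cannot improve the order.

**Remark 4.2.** The upper bounds on $G$ remain valid if the channels in (1) are multiplied by i.i.d. amplitudes whose support has a minimum $\xi_0>0$. Indeed, Lemma 2.1 holds with the same proof, a covering design must handle the case where all amplitudes equal $\xi_0$, and the limit without relays is $\xi_0^{-2}$. Rayleigh fading is not covered. Our results are thus consistent with the simulations in [3], which use Rayleigh fading and few devices.

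## V. Conclusions

We studied how much optimally placed AF relays can reduce the aggregation error caused by path loss in a crowded circular cell. With one listening slot they give no reduction, and with two they give at most a constant factor. For path-loss exponents below four, the attainable gain is a specific power of the number of listening slots, and lattice slot reuse achieves it. Above four, a fixed number of slots recovers the full link-budget order.

Some questions remain open. At $\alpha=4$, our bounds differ by a factor $\ln L$ in the exponent. For $4<\alpha<6$, we have not found the exact number of slots needed for unbounded gain. Finally, the converses for $L\ge2$ concern the many-device limit, or the fixed designs of Remark 2.1. The cancelling phase patterns can be rare, and we have not bounded the rate of convergence in $K$ for these cases.

## Appendix A: Proof of Lemma 2.1

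The sequence $J_K$ is nondecreasing and at most $\nu^\star\le1$. Almost surely, every nonempty set in a fixed countable base of the $(x,\mathbf z)$-space contains infinitely many of the points $(X_k,\mathbf z_k)$. Fix such a realization.

The minimizers in (2) satisfy $\nu\le1$, so a subsequence converges to some design. Suppose that this design is not covering. By joint continuity, there are a basic open set and an $\varepsilon>0$ such that $\Gamma\le1-\varepsilon$ on this set for all late members of the subsequence. Then $J_K\to\infty$, a contradiction. The limit design is thus covering, and $\lim_KJ_K\ge\nu^\star$. ∎

## Appendix B: Proof of Theorem 4.1

Since $L=1$, the coefficients $u_n$ and the sum $\theta$ are scalars.

*Part 1.* Fix a design and a radius $t\in(0,1]$ different from all $\|p_n\|$. Let $A_1(x)\ge A_2(x)$ be the two largest of the numbers $\ell_n(x)|u_n|$. We claim that some $x^*$ with $\|x^*\|=t$ satisfies

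$$A_1(x^*)-A_2(x^*)\le t^{-\beta}\max_n|u_n|.\tag{5}$$

This is clear if $A_1=A_2$ somewhere on the circle. Otherwise the maximizing index $n$ is locally constant, and hence constant. The point of the circle farthest from $p_n$ is at distance at least $t$ from it, and satisfies (5).

At $x^*$, let $Y$ be the sum of the terms of $\theta$ other than the two largest. As their two phases vary, the sum of the two largest terms fills the annulus with radii $A_1-A_2$ and $A_1+A_2$. So, whenever $|Y|\le A_1+A_2$, some choice of these two phases gives $|\theta|\le A_1-A_2$. For this choice, (5) yields

$$\Gamma(x^*,\mathbf z)^2\le\nu t^{-\alpha}.\tag{6}$$

Making the remaining terms real, with alternating signs in order of decreasing modulus, gives $|Y|\le A_2$. A covering design therefore has $\nu\ge t^\alpha$. Letting $t\to1$ proves part 1.

*Part 2.* We use Beck's theorem [16], as stated in [17, Theorem 1.2]. For $m\ge1$ planar vectors of norm at most one, their sum with independent uniform signs has norm at most $\sqrt2$ with probability at least $c_0/m$, where $c_0>0$ is absolute.

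Let $\eta=\varepsilon/(16\alpha N)$. The numbers $\|p_n\|$ cut $[1-\varepsilon/(2\alpha),1]$ into at most $2N$ intervals. Let $t$ be the midpoint of the longest. The ring $\mathcal R=\{x:|\|x\|-t|\le\eta\}$ lies in $\Omega$ and is at distance at least $\eta$ from every node. Also, $t^\alpha\ge1-\varepsilon/2$.

Fix a design with $\nu\le1-\varepsilon$, and take $x^*$ from (5). Uniform phases are unchanged in law by independent signs. Beck's theorem thus gives $|Y|\le\sqrt2A_2\le A_1+A_2$ with probability $\gtrsim1/N$. On this event, (6) provides values of the other two phases for which

$$\Gamma(x^*,\mathbf z)\le\Big(\frac{1-\varepsilon}{1-\varepsilon/2}\Big)^{1/2}\le1-\varepsilon/4.$$

Changing each of these two phases by an angle of at most $\varepsilon\eta^\beta/32$ changes $\Gamma$ by at most $\varepsilon/16$. On $\mathcal R$ we have $\|\nabla\ell_n\|\le\beta\eta^{-\beta-1}$, and $|\mu|+\sum_n|u_n|\le\sqrt{N+2}$. So moving $x^*$ by at most

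$$\varrho=\frac{\varepsilon\eta^{\beta+1}}{16\beta\sqrt{N+2}}\le\eta$$

changes $\Gamma$ by at most a further $\varepsilon/16$. Consequently,

$$\Pr\{X_k\in\mathcal R,\ \Gamma(X_k,\mathbf z_k)\le1-\varepsilon/8\}\gtrsim\frac{(\varepsilon\eta^\beta)^2\varrho^2}{N}\gtrsim\Big(\frac\varepsilon N\Big)^{2\alpha+6}.\tag{7}$$

Let $q\asymp(\varepsilon/N)^{2\alpha+6}$ denote the resulting lower bound.

Take a net of the ball $\{\nu\le1-\varepsilon\}\subset\mathbb R^{2N+4}$ with mesh $\zeta=\varepsilon\eta^\beta/(16\sqrt{N+2})$. It can be chosen with at most $(3/\zeta)^{2N+4}=\exp(O((N/\varepsilon)^2))$ points. Replacing a design by its nearest net point changes $\Gamma$ on $\mathcal R$ by at most $\varepsilon/16$.

By the Chernoff bound, a given net point has fewer than $Kq/2$ devices in the event of (7) with probability at most $e^{-Kq/8}$. If the constant in the theorem is large enough, the union bound over the net is at most $e^{-Kq/16}$. Outside this exceptional event, every design with $\nu\le1-\varepsilon$ has objective at least $\gamma(Kq/2)(\varepsilon/16)^2\ge1$ in (2). Every other design has objective greater than $1-\varepsilon$. ∎

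## Appendix C: Proof of Theorem 4.2

Fix a covering design with $L=2$. Delete the relays with $\mathbf u_n=\mathbf 0$. By continuity, the design remains covering.

Let $\Delta$ be an equilateral triangle of circumradius $1/4$ whose center is at distance $3/4$ from the AP. It lies in the annulus

$$\mathcal A=\{x:1/2\le\|x\|\le1\}.$$

Denote its vertices by $q_1,q_2,q_3$, and the line through the side opposite $q_i$ by $E_i$. The signed distances from any point of the plane to these three lines sum to $3/8$. We can therefore choose, for each node $n$, an index $i(n)$ with $\operatorname{dist}(p_n,E_{i(n)})\ge1/8$.

Fix $\tau\in(0,1/8)$. For $\xi$ in the unit sphere $S^5\subset\mathbb C^3$, put

$$x(\xi)=\sum_{i=1}^3|\xi_i|^2q_i,\qquad y_n(\xi)=\frac{\xi_{i(n)}}{|\xi_{i(n)}|}\min\Big\{1,\frac{\operatorname{dist}(x(\xi),E_{i(n)})}\tau\Big\},$$

with $y_n=0$ when $\xi_{i(n)}=0$. Since $\operatorname{dist}(x(\xi),E_i)=\frac38|\xi_i|^2$, each $y_n$ is continuous and odd. The weights $\omega_n=\ell_n/\sum_j\ell_j$ extend continuously to the nodes, with $\omega_n(p_n)=1$. Hence

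$$F(\xi)=\sum_ny_n(\xi)\,\omega_n(x(\xi))\,\mathbf u_n$$

is a continuous odd map from $S^5$ to $\mathbb C^2=\mathbb R^4$. The Borsuk–Ulam theorem [19] states that a continuous odd map $S^m\to\mathbb R^j$ with $j\le m$ has a zero. Let $\xi$ be a zero of $F$, and write $x=x(\xi)$ and $y_n=y_n(\xi)$.

The point $x$ is not the AP, since it lies in $\mathcal A$. If it were the location of relay $n$, then $|y_n|=1$ and $F(\xi)=y_n\mathbf u_n\ne\mathbf 0$. So $x$ is not a node, and $\sum_ny_n\ell_n(x)\mathbf u_n=\mathbf 0$.

As $|y_n|\le1$, there are independent random variables $z_n\in\mathbb T$ with means $y_n$. Then $\boldsymbol\theta(x,\mathbf z)$ has mean zero, and the covering property gives

$$1\le\mathbb E\,\Gamma(x,\mathbf z)^2=\sum_n(1-|y_n|^2)\ell_n(x)^2\|\mathbf u_n\|^2+|\mu|^2\ell_0(x)^2.$$

If $|y_n|<1$, then $x$ is within $\tau$ of $E_{i(n)}$, so $\|x-p_n\|\ge1/8-\tau$. Also, $\|x\|\ge1/2$. It follows that $1\le(1/8-\tau)^{-\alpha}\nu$. Letting $\tau\to0$ gives $\nu\ge8^{-\alpha}$. ∎

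## Appendix D: Proof of Theorem 4.3

We need two lemmas. The first shows that, if a sum cannot be cancelled, at most $2L$ of its terms outweigh all the others in some direction.

**Lemma D.1.** Let $\mathbf v_0,\dots,\mathbf v_N\in\mathbb C^L$, and let $\mathbf R=\sum_nz_n\mathbf v_n$ have the least norm over $\mathbf z\in\mathbb T^{N+1}$. Put $t_n=|\mathbf R^H\mathbf v_n|$ and $T=\sum_nt_n$. There is a set $\mathcal P$ of at most $2L$ indices such that

$$2\sum_{n\in\mathcal P}t_n=T+\|\mathbf R\|^2,\qquad t_n\le\|\mathbf v_n\|^2\quad(n\in\mathcal P).$$

*Proof:* Absorb $z_n$ into $\mathbf v_n$, and let $\tau_n=\mathbf R^H\mathbf v_n$. For real $\phi_n$,

$$\Big\|\sum_ne^{i\phi_n}\mathbf v_n\Big\|^2=\|\mathbf R\|^2-2\sum_n\phi_n\operatorname{Im}\tau_n+\Big\|\sum_n\phi_n\mathbf v_n\Big\|^2-\sum_n\phi_n^2\operatorname{Re}\tau_n+O(\|\boldsymbol\phi\|^3).$$

By minimality, every $\tau_n$ is real, and $\sum_n\tau_n\phi_n^2\le\|\sum_n\phi_n\mathbf v_n\|^2$ for all real $\boldsymbol\phi$. Let $\mathcal P=\{n:\tau_n>0\}$. The inequality shows that the vectors indexed by $\mathcal P$ are linearly independent over $\mathbb R$, so $|\mathcal P|\le2L$. It also gives $\tau_n\le\|\mathbf v_n\|^2$. The identity follows from $\sum_n\tau_n=\|\mathbf R\|^2$. ∎

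**Lemma D.2.** For any finite family $(\mathbf u_n)_{n\in\mathcal B}$ in $\mathbb C^L$, there are $\lambda_n\ge0$ with $\sum_n\lambda_n\le L$ such that

$$|\mathbf w^H\mathbf u_n|\le\lambda_n\sum_{j\in\mathcal B}|\mathbf w^H\mathbf u_j|\qquad\text{for all }\mathbf w\in\mathbb C^L,\ n\in\mathcal B.$$

*Proof:* The vectors $(\mathbf w^H\mathbf u_n)_n$ form a complex space of dimension at most $L$. Choose a basis $\mathbf e_i$ of vectors with unit $\ell_1$ norm that maximizes the modulus of the determinant, that is, an Auerbach basis. By Cramer's rule, every $\mathbf y$ in the space has coordinates of modulus at most $\|\mathbf y\|_1$ in this basis. Take $\lambda_n=\sum_i|e_{i,n}|$. ∎

*Common step.* Fix a covering design. We may assume $\nu\le2^{-\alpha-1}$, since otherwise its gain is bounded by a constant. Let $X$ be uniform on the annulus $\mathcal A$ of Appendix C, so that its density is $4/(3\pi)$. Apply Lemma D.1 to $\mathbf v_n=\ell_n(X)\mathbf u_n$. The covering property gives $\|\mathbf R\|^2\ge1-2^\alpha\nu\ge1/2$.

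For $\delta\in(0,1]$, let $\mathcal S=\{n:\|X-p_n\|\le\delta\}$. Suppose that

$$\sum_{n\in\mathcal P\cap\mathcal S}t_n\le T/2\tag{8}$$

holds on an event of probability at least $1/2$. On that event, Lemma D.1 gives

$$\frac12\le\|\mathbf R\|^2\le2\sum_{n\in\mathcal P\setminus\mathcal S}t_n\le2\sum_{n\notin\mathcal S}\ell_n(X)^2\|\mathbf u_n\|^2.$$

The last sum thus has mean at least $1/8$. Integration in polar coordinates bounds its mean by $8\nu\delta^{2-\alpha}/(3(\alpha-2))$. Hence

$$1/\nu\lesssim\delta^{2-\alpha}.\tag{9}$$

We now verify (8) for three choices of $\delta$.

*Case 1: the bound in $N$, for any $\alpha>2$.* Take $\delta=1/(2\sqrt{N+1})$. Then $\mathcal S$ is empty with probability at least $1-\frac43(N+1)\delta^2=2/3$. By (9), $G(N,L)\lesssim N^{\alpha/2-1}$.

*Case 2: the bound in $L$, for $\alpha<4$.* Apply Lemma D.2 to $\mathcal B=\{n:\|p_n\|\le2\}$, which contains $\mathcal S$. Since $\ell_j(X)\ge3^{-\beta}$ for $j\in\mathcal B$, each $n\in\mathcal S$ satisfies $t_n\le3^\beta\lambda_n\ell_n(X)T$. As $\beta<2$,

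$$\mathbb E\sum_{n\in\mathcal S}3^\beta\lambda_n\ell_n(X)\le\frac{8\cdot3^\beta L\,\delta^{2-\beta}}{3(2-\beta)}.$$

Choose $\delta$ so that the right side is $1/4$. Then $\delta<1$ and $\delta\asymp L^{-1/(2-\beta)}$. Markov's inequality gives (8) with probability at least $1/2$. By (9), $G(N,L)\lesssim L^{2(\alpha-2)/(4-\alpha)}$.

*Case 3: the bound in $L$, for $\alpha=4$.* Let $M=\lceil576L\ln(8L)\rceil$ and $\delta=2^{-M}/100$. For $1\le i\le M$, at most $9\cdot4^i$ half-open dyadic squares of side $2^{-i}$ meet $\Omega$. Apply Lemma D.2 to the nodes in each of these squares, obtaining weights $\lambda_n^{(i)}$. Give weight zero to the remaining nodes. Put

$$\bar\lambda_n=\frac3{M^2}\sum_{i=1}^M4^{-i}\lambda_n^{(i)},\qquad\text{so that}\qquad\sum_n\bar\lambda_n\le\frac{27L}M.$$

Let $Q_i$ be the square of side $2^{-i}$ that contains $X$. The probability that $X$ is within $\delta$ of the boundary of $Q_M$ is at most $\frac4{3\pi}\cdot\frac{36}{100}<\frac14$. Outside this event, every node in $\mathcal S$ lies in every $Q_i$.

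Define $W_i=4^i\sum_{p_j\in Q_i}|\mathbf R^H\mathbf u_j|$. If $p_j\in Q_i$, then $4^i\le2\ell_j(X)$. Summing a geometric series for each $j$ gives $\sum_iW_i\le3T$.

For $n\in\mathcal S$ and each $i$, Lemma D.2 gives $|\mathbf R^H\mathbf u_n|\le4^{-i}\lambda_n^{(i)}W_i$. Take square roots, sum over $i$, and apply the Cauchy–Schwarz inequality. This yields $|\mathbf R^H\mathbf u_n|\le\bar\lambda_nT$. Thus $t_n\le\psi_nT$ for $n\in\mathcal S$, where $\psi_n=\bar\lambda_n\|X-p_n\|^{-2}$.

For $s>0$, we have $\sum_n\Pr\{\psi_n>s\}\le36L/(Ms)$. Integrating over $1/(8L)\le s\le1$ shows that

$$Z=\sum_n\Big(\min\{\psi_n,1\}-\frac1{8L}\Big)_+$$

has mean at most $36L\ln(8L)/M\le1/16$. So $Z\le1/4$ with probability at least $3/4$. In that case every $\psi_n$ is less than one, and

$$\sum_{n\in\mathcal P}\psi_n\le\frac{2L}{8L}+Z\le\frac12.$$

Hence (8) holds with probability at least $1/2$. By (9), $G(N,L)\lesssim4^M\lesssim(2L)^{CL}$. ∎
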